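# On Deriving Probabilities and Ranks from Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strictly positive probability measures and ranking functions both obey the graphoid axioms of conditional independence. The paper proves a converse. Let the axioms hold for all finitely or countably valued variables over a Boolean σ-algebra with more than four elements, where conditioning is understood state by state and independence implies logical independence. Let every dependence between finitely valued variables be expressible by a structural equation with an independent error term. Then the independence relation is that of a unique atomless σ-additive probability measure or that of an essentially unique ranking function, and one known law for binary variables decides which. Neither numbers nor an ordering are among the primitives. The paper also gives finite first-order axioms, admitting auxiliary events, which are complete for variables with prescribed finite ranges, both for strictly positive probability measures and for natural conditional functions.

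Spohn (1994) relates how he conjectured in 1978 that the laws now called graphoid axioms, supplemented by a special law for binary variables, say all there is to say about conditional probabilistic independence, and how Patrick Suppes advised him against printing the conjecture. The advice was sound. Studený (1989) found a further law. He then showed that no finite list of laws of the usual form suffices, either for probability measures (1992) or for natural conditional functions, NCFs for short (1995). When ranges are unbounded and zero probabilities are admitted, the probabilistic laws are even undecidable (Li 2022; Kühne and Yashfe 2022).

These results leave a puzzle which runs through Spohn's paper. Two quite different models of epistemic states, probabilities and ranks, share the graphoid axioms and much else. Are they two specimens among many? And how much of either theory is contained in the axioms?

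I want to show that, under two closure conditions, there are no further specimens and both theories are contained in the axioms. The first condition is that the axioms apply to all discrete variables over the algebra of events, not only to those on a given list. The second is that error terms exist. I shall state this result, compare it with earlier ones, and then draw the consequences for the finite sets of variables with which the conjecture was concerned. All proofs are in the appendix.

Throughout, 𝒜 is a Boolean algebra of events with more than four elements. I use set notation, write ~A for the complement of A, and call A *possible* iff A ≠ ∅. A *variable* is identified with the partition of Ω into its *states*, which are finitely or countably many possible events. KL is the coarsest common refinement of K and L. L is a *function* of K iff each L-state is a union of K-states. K ∧ L is the finest variable that is a function of both; its states arise by uniting those K-states and L-states which are linked by finite chains of overlaps. Variables are *logically independent* iff every choice of one state from each has a possible intersection. The *trace* of K on a possible event C consists of the possible events A ∩ C with A ∈ K.

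**Definition 1:** Let 𝒜 be σ-complete. An *independence structure* assigns to each possible event C a binary relation ⊥_C between the finite or countable partitions of C. For variables K, L, and M we write K ⊥ L / M iff, for each M-state C, the traces of K and L on C stand in the relation ⊥_C. K ⊥ L is short for K ⊥ L / {Ω}. A *finitary* independence structure is defined in the same way, except that 𝒜 need not be σ-complete and only finite partitions are admitted.

Thus independence given a variable means independence given each of its states, as it does in Spohn's definitions for probabilities and for NCFs.

**Definition 2:** A (finitary) independence structure is a (finitary) *full graphoid* iff all its variables satisfy

(G0) if K ⊥ L / M, then the traces of K and L on each M-state are logically independent (Regularity),

(G1) if K ⊥ L / M, then L ⊥ K / M (Symmetry),

(G2) K ⊥ {Ω} / M (Trivial Independence),

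(G3) if J ⊥ KL / M, then J ⊥ K / M (Decomposition),

(G4) if J ⊥ KL / M, then J ⊥ K / LM (Weak Union),

(G5) if J ⊥ K / LM and J ⊥ L / M, then J ⊥ KL / M (Contraction),

(G6) if J ⊥ K / LM and J ⊥ L / KM, then J ⊥ KL / (KM ∧ LM) (Intersection).

(G1–6) are the familiar axioms.¹ If K, L, and M are logically independent, then KM ∧ LM = M, and (G6) takes its usual form. (G0) is the qualitative counterpart of strict positivity. Two further conditions will concern us:

(F) For any finite variables K and L there is a finite variable U such that U ⊥ K and L is a function of KU.

(B) If X has two states, K ⊥ L, and K ⊥ L / X, then KX ⊥ L or K ⊥ LX.

(B) is Spohn's special law. (F) says that one may always write L = f(K, U) with an error term U independent of K. This is the working assumption of structural equation modelling, and in probability theory it is known as the functional representation lemma.² Here it is stated in terms of independence alone.

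Now for the intended models. A probability measure P is *strictly positive* iff P(A) > 0 for all possible A; every probability space yields such a measure when null events are factored out. It induces the structure ⊥_P in which partitions K and L of C are independent iff P(A ∩ B) P(C) = P(A) P(B) for all A ∈ K and B ∈ L. The other model is given by

**Definition 3:** A *ranking function* on a σ-complete algebra assigns a real number κ(A) ≥ 0 to each possible A, and ∞ to ∅, so that κ(Ω) = 0 and κ(⋃Aₙ) = inf κ(Aₙ) for all finite or countable families. It induces the structure ⊥_κ in which partitions K and L of C are independent iff κ(A ∩ B) + κ(C) = κ(A) + κ(B) for all A ∈ K and B ∈ L. It is *divisible over* a subgroup Γ of ℝ iff its finite values lie in Γ and, for each γ ≥ 0 in Γ, each possible A splits into two possible parts with ranks κ(A) and κ(A) + γ.

On a finite space, an NCF is just a ranking function with integer values (cf. Spohn 1988). The main result is

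**Theorem 1:** An independence structure is a full graphoid satisfying (F) if and only if one of the following holds:

(a) 𝒜 is atomless, and the structure is ⊥_P for a strictly positive σ-additive probability measure P;

(b) the structure is ⊥_κ for a ranking function κ divisible over Γ, where Γ is {0}, ℤ, or ℝ.

All four cases occur, and they exclude one another. P is unique, and so is κ, except for a positive factor when Γ = ℝ. The law (B) holds in case (a) and fails in case (b).

In particular, Spohn's list (G1–6) and (B), together with (G0) and (F), characterizes atomless probability. Without (B), ranking theory is the only alternative. Its degenerate case Γ = {0} is logical independence.

How does this relate to what is known? One line of work starts from a calculus of uncertainty and derives the graphoid axioms from its algebraic properties (Shenoy 1994; Halpern 2001; Hannula 2023). Theorem 1 goes in the opposite direction.

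A second line is the theory of qualitative probability. Domotor (1969), Fine (1973), and Luce and Narens (1978) axiomatize independence together with an ordering by probability, and Suppes and Alechina (1994) define it from an ordering of extended indicator functions. Cox (1946) presupposes real-valued plausibilities. Chew and Sagi (2006) start from exchangeability of events, but postulate comparability and an Archimedean condition. Villegas (1964) obtains σ-additivity from a continuity axiom. In Theorem 1 the ordering, its totality, the Archimedean property, and σ-additivity are all conclusions.

The closest result I know of is that of Chen, Rubin, and Vitale (1997), according to which an atomless probability measure is determined by its independent events. So the uniqueness of P is not new. What Theorem 1 adds is existence, and the fact that ranking functions are the only competitors.

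The proof has two halves. The first needs only finite variables and produces an abstract arithmetic.

**Definition 4:** A *semifield* S is a multiplicatively written abelian group with a commutative and associative addition over which multiplication distributes.³ A *measure* in S is a map μ from the possible events to S such that μ(Ω) = 1 and μ(A ∪ B) = μ(A) + μ(B) for disjoint A and B. We put μ(∅) = 0 for an adjoined zero and define ⊥_μ like ⊥_P. The measure is *divisible* iff, for each s ∈ S, each possible event splits into possible parts A and B with μ(A) = s μ(B).

**Theorem 2:** A finitary independence structure is a finitary full graphoid satisfying (F) if and only if it is ⊥_μ for a divisible measure μ in some semifield. Semifield and measure are unique up to isomorphism, and every semifield occurs.

So finite variables leave room for nonstandard probabilities, vector-valued ones, and much else. The second half shows that the same axioms, applied to countably valued variables, eliminate all but four semifields. This is the only place where an infinitary assumption enters. The dividing question is whether there are infinitely many disjoint possible events of equal measure. If there are, we get ranks; if not, probabilities.

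Let us return to finite sets of variables. Let I be finite and R a ternary relation between disjoint subsets of I. Say that R *occurs* in an independence structure iff there are finite variables Xᵢ (i ∈ I) whose independencies are exactly those listed in R, a set of variables being read as their common refinement.

**Theorem 3:** (a) R is conditional independence among finitely valued variables w.r.t. some probability measure iff it occurs in a full graphoid satisfying (F) and (B). The measure can be taken strictly positive on the product of the ranges iff R so occurs with logically independent variables.

(b) R is conditional independence w.r.t. some NCF on a finite product space iff it occurs, with logically independent variables, in a full graphoid satisfying (F) and violating (B).

(c) Take any truth-functional compound of independence statements which some NCF on a finite product space refutes. If it holds for all logically independent finite variables of a full graphoid satisfying (F), then that graphoid is probabilistic or is logical independence.

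Part (c) applies, for instance, to Studený's first new law, which Spohn (1994) labels (S1) and refutes for NCFs. In full graphoids with (F), this one law therefore entails all probabilistic laws, the degenerate case apart.

Theorem 3 provides no calculus, since it refers to infinite partitions. At the end of his paper Spohn asks for an explicit complete axiomatization. For prescribed finite ranges one can be extracted from the first half of the proof. It is best stated for the smallest non-trivial independence statements.

**Definition 5:** The *proportion* a : b :: c : d holds iff a, b, c, d are possible and mutually disjoint and {a ∪ b, c ∪ d} ⊥_C {a ∪ c, b ∪ d}, where C is their union.

Probabilistically this says that P(a) P(d) = P(b) P(c), and for ranks that κ(a) + κ(d) = κ(b) + κ(c). Call p = (a, b) a *pair* iff a and b are disjoint and possible, and call a ∪ b its *support*. Pairs with disjoint supports are *apart*. For such pairs p = (a, b) and q = (c, d), write p :: q for the proportion and p + q for (a ∪ c, b ∪ d).

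Now take proportion as a four-place primitive. Let T consist of the first-order axioms for Boolean algebras with more than four elements together with:

(E0) If a : b :: c : d, then (a, b) and (c, d) are pairs which are apart.

(E1) If a : b :: c : d, then c : d :: a : b and a : c :: b : d.

(E2) If p :: q and the pair r is apart from both, then r :: p iff r :: p + q.

(E3) If p is a pair and c a possible event disjoint from its support, then p :: q for some pair q with support c.

(E4) If the pairs (a, b) and (c, d) are apart, then a′ : b :: c : d for some a′ ⊆ a, or a : b′ :: c : d for some b′ ⊆ b.

The two theories differ in one further axiom:

(EP) If a : b :: c : d, a′ : b :: c : d, and a′ ⊆ a, then a′ = a.

(ER) If a : b :: c : d and a′ : b :: c : d, then (a ∪ a′) : b :: c : d.

**Theorem 4:** A quantifier-free formula of this language holds for all strictly positive probability measures on finite algebras iff it follows in first-order logic from T and (EP). It holds for all NCFs on finite algebras iff it follows from T and (ER).

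Once finite ranges are prescribed, every truth-functional compound of independence statements is a quantifier-free formula about the states of the variables, by Lemma 1(a) below. So Theorem 4 covers all such compounds. That their probabilistic validity is decidable by real algebra was known (Geiger and Meek 1999), and Ibeling et al. (2023) axiomatize a language with explicit sums and products of probabilities. The point of Theorem 4 is that finitely many axioms about independence itself suffice. There is no conflict with the negative results cited at the outset, since derivations may introduce auxiliary events and a law for arbitrary ranges needs a derivation for each choice of ranges.⁴

To summarize: the graphoid axioms are incomplete for a fixed list of variables. But if that list is embedded in a regular system containing all discrete variables and the requisite error terms, they generate probability theory or ranking theory, and (B) selects the former.

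## Appendix

The axioms (G0–6) may be applied to partitions of any possible event C: if C ≠ Ω, add ~C as a further state to each partition and condition on {C, ~C}. By (G2) the added state causes no trouble. I shall do this without mention.

**Lemma 1:** In a full graphoid, finitary or not, the following hold.

(a) K ⊥_C L iff all k ∩ l with k ∈ K and l ∈ L are possible and (k ∩ l) : (k′ ∩ l) :: (k ∩ l′) : (k′ ∩ l′) whenever k ≠ k′ and l ≠ l′.

(b) Let p₁, p₂, … be mutually apart pairs, finitely many in the finitary case, with pᵢ :: pᵢ₊₁ throughout. Then the sums over any two disjoint non-empty subfamilies are proportional.

(c) (E0–2) hold, and (F) implies (E3).

*Proof:* Suppose K ⊥_C L. By (G3) we may *coarsen* L. By (G4) we may *restrict*, that is, pass to the traces on any possible union of L-states. By (G1) the same holds for K.

There is also a *chain principle*. Let J and L = {l₁, l₂, …} partition C, and let their traces be independent on each lᵢ ∪ lᵢ₊₁. Put L′ = {l₁ ∪ l₂, l₃ ∪ l₄, …} and L″ = {l₁, l₂ ∪ l₃, …}. Then J ⊥ L′ / L″ and J ⊥ L″ / L′. Since L′L″ = L and L′ ∧ L″ = {C}, (G6) gives J ⊥_C L.

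(a) Necessity follows from (G0) and two restrictions. Conversely, the chain principle first shows that the traces of K and L are independent on each k ∪ k′. Applied again with the roles exchanged, it gives K ⊥_C L.

(b) Let pᵢ = (aᵢ, bᵢ), let J = {⋃aᵢ, ⋃bᵢ}, and let L consist of the supports. Apply the chain principle, coarsen L, and restrict.

(c) (E0) and (E1) follow from Definition 5 and (G1). In (E2), the direction from left to right is an instance of (b). For the other direction, form J and L for r, p, q as in (b), and let M consist of the supports of r and p + q. Then J ⊥ M and J ⊥ L / M on the union of the supports. So J ⊥ L by (G5), and restriction gives r :: p.

For (E3), let p = (a, b). Let K consist of a ∪ b, c, and the remainder if there is one, and let L = {a, ~a}. Take U from (F). Then a = (a ∪ b) ∩ u and b = (a ∪ b) ∩ ~u for some union u of U-states. Coarsening gives {u, ~u} ⊥ K, and (a) gives a : b :: (c ∩ u) : (c ∩ ~u). ∎

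**Lemma 2:** If a relation on 𝒜 satisfies (E0–3), there is a divisible measure μ in a semifield such that, for mutually disjoint possible events, a : b :: c : d iff μ(a) μ(d) = μ(b) μ(c). Semifield and measure are unique up to isomorphism.⁵

*Proof:* By (E3), 𝒜 has no atom, since the complement of an atom would be the support of a pair. Among mutually apart pairs, :: is transitive: r :: p and p :: q give r :: q + p and hence r :: q, by two uses of (E2). Also by (E2), if finitely many pairs are mutually proportional, then so are the sums over disjoint non-empty subfamilies. The difficulty is to compare pairs which overlap.

*Step 1: Slices.* For p = (a, b) write pu for (a ∩ u, b ∩ u). Let ℱ be a finite subalgebra and n ≥ 2. I claim that Ω has a partition into *slices* u₁, …, uₙ such that each slice meets every possible event of ℱ, and puᵢ :: puⱼ for all pairs p in ℱ and all i ≠ j.

For n = 2, split one atom of ℱ into a pair, and split the other atoms proportionally by (E3). The resulting pairs are mutually proportional. Let u₁ and u₂ be the unions of their first and of their second members. For a pair (a, b) in ℱ, summation gives (a ∩ u₁) : (a ∩ u₂) :: (b ∩ u₁) : (b ∩ u₂), and (E1) gives the claim. To pass from n to n + 1, take two slices v, ~v for the algebra generated by ℱ and the uᵢ, and replace uₙ by uₙ ∩ v and uₙ ∩ ~v. The new proportions follow from the choice of v and (E2).

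For a slice u and a pair p in ℱ we have pu :: p(~u) and p = pu + p(~u). Hence, by (E2), r :: p iff r :: pu for every r apart from p. Applying this twice, we obtain for apart pairs p, q in ℱ and any slices u, u′:

(1) p :: q iff pu :: qu′.

*Step 2: Ratios.* Let ≈ be the least equivalence relation on pairs such that p ≈ p + q whenever p :: q. Proportional pairs are then equivalent. I claim that equivalent pairs which are apart are proportional.

Let p₁, …, pₙ be a chain of generating steps, with p₁ and pₙ apart. Take slices u₁, …, uₙ for a finite algebra containing all events involved. If p :: q in that algebra and u, u′ are different slices, then pu′ :: qu′ by (1), and pu :: pu′. So pu :: (p + q)u′ by (E2). Thus pᵢuᵢ :: pᵢ₊₁uᵢ₊₁ for all i < n. These pairs are mutually apart, so p₁u₁ :: pₙuₙ by transitivity, and p₁ :: pₙ by (1).

Let S be the set of equivalence classes, called *ratios*, and write [a : b] for the class of (a, b). We have the following facts.

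(2) For mutually disjoint possible events, [a : b] = [c : d] iff a : b :: c : d. In that case [a : c] = [b : d] and [a : b] = [a ∪ c : b ∪ d].

(3) Intersecting a pair of ℱ with a slice does not change its ratio. So any two finite configurations can be made disjoint without changing the ratios within either.

(4) Every possible event c can be split in every ratio.

To see (4), let p represent the ratio, and take slices u, ~u for an algebra containing p and c. By (E3), split c ∩ ~u proportionally to pu, and c ∩ u proportionally to p(~u). The two pairs are apart and equivalent to p. By (2), so is their sum.

(5) Let a, b, c be disjoint possible events, and likewise a′, b′, c′. If [a : b] = [a′ : b′] and [b : c] = [b′ : c′], then [a : c] = [a′ : c′] and [a ∪ b : c] = [a′ ∪ b′ : c′].

Indeed, by (3) we may take all six events to be disjoint. Then (2) gives [a : a′] = [b : b′] = [c : c′] = [a ∪ b : a′ ∪ b′], and (2) again gives both claims.

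(6) Given disjoint possible events e₁, …, eₙ, an index j, and a ratio s, there are disjoint possible events f₁, …, fₙ, f with [fᵢ : fₖ] = [eᵢ : eₖ] for i ≠ k and [fⱼ : f] = s. The same holds with [f : fⱼ] = s instead.

For this, split each eᵢ into eᵢ′ and eᵢ″ in the ratio s. By (2), [eᵢ′ : eₖ′] = [eᵢ″ : eₖ″] = [eᵢ : eₖ]. Take the eᵢ′ together with eⱼ″, or the eᵢ″ together with eⱼ′.

*Step 3: Arithmetic.* For disjoint possible a, b, c define

[a : b] · [b : c] = [a : c].

By (6) and (5) the product is everywhere defined and independent of the representatives. A chain of four events, available by (6), shows that it is associative.

For commutativity, let [a : b] = s, and split a into a′, a″ and b into b′, b″, both in the ratio t. By (2), [a′ : b′] = [a″ : b″] = s. Hence

st = [a′ : b′][b′ : b″] = [a′ : b″] = [a′ : a″][a″ : b″] = ts.

Given s and t, choose disjoint events with [b : c] = s and [a : c] = t; then [a : b]s = t. So S is an abelian group, and [a : b] = [a : c]/[b : c]. Since (3) always makes room for a third event c, it follows that [b : a] is the inverse of [a : b].

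Next, for disjoint possible a, b, c define

[a : c] + [b : c] = [a ∪ b : c].

Representatives exist by (6). The summands determine [a : b], so the sum is well defined by (5). It is plainly commutative, and three disjoint events over a common fourth show associativity. For distributivity, choose a fourth event d with [c : d] prescribed. Then

([a : c] + [b : c])[c : d] = [a ∪ b : d] = [a : d] + [b : d].

Thus S is a semifield.

*Step 4: The measure.* Put μ(Ω) = 1, and μ(a) = 1/(1 + [~a : a]) for all other possible a. For a pair (a, b) let e = ~(a ∪ b). Then

1/μ(a) = 1 + [b : a] + [e : a] and 1/μ(b) = [a : b] + 1 + [e : b],

the last terms being omitted if e = ∅. The second sum is [a : b] times the first. So μ(a)/μ(b) = [a : b], and μ represents the proportions by (2).

If e is possible, then μ(a ∪ b)/μ(e) = [a : e] + [b : e] = (μ(a) + μ(b))/μ(e). Otherwise μ(a) + μ(b) = μ(a)(1 + [b : a]) = 1. So μ is additive, and it is divisible by (4).

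Finally, let μ′ be another divisible measure representing the proportions. The map [a : b] ↦ μ′(a)/μ′(b) is well defined, because the generating steps of ≈ preserve this quotient. It preserves products and sums, and it carries μ to μ′. It is injective because any two ratios have apart representatives, and surjective by divisibility. ∎

**Proof of Theorem 2:** Given a full graphoid with (F), finitary or not, take μ from Lemmas 1(c) and 2. Let K ⊥_C L, k ∈ K, and l ∈ L. We need μ(k ∩ l) μ(C) = μ(k) μ(l). This is trivial if k = C or l = C. Otherwise coarsen to {k, C − k} and {l, C − l}. The measures α, β, γ, δ of k ∩ l, l − k, k − l, and the rest of C then satisfy αδ = βγ, whence

α(α + β + γ + δ) = (α + γ)(α + β).

Conversely, the product formula implies the condition of Lemma 1(a). So the structure is ⊥_μ.

For the other direction, let μ be a divisible measure, and write μ(A | C) = μ(A ∩ C)/μ(C). Then J ⊥ K / M says that, for each J-state j, the value of μ(j | ·) on each KM-state equals its value on the M-state containing it. Distributivity gives an *averaging principle*: if μ(j | ·) has the same value on all members of a finite partition of an event, it has that value on the event.

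Now (G0–2) and (G5) are immediate, and (G3) and (G4) follow by averaging. Under the premises of (G6), μ(j | ·), as a function of the KLM-states, is constant within each LM-state and within each KM-state. Hence it is constant within each state of KM ∧ LM, and averaging yields the conclusion.

For (F), note that repeated splitting gives:

(7) If x₁ + … + xₙ = μ(e) with all xᵢ ∈ S, then e has a partition into events with measures x₁, …, xₙ.

Let φ range over the functions assigning to each K-state k an L-state which meets k, and put w(φ) = ∏ₖ μ(φ(k) | k). The w(φ) with φ(k) = l sum to μ(l | k). So by (7) each possible k ∩ l can be divided into parts e(k, φ) of measure μ(k) w(φ), one for each φ with φ(k) = l. Let U have the states ⋃ₖ e(k, φ). These have the measures w(φ), so U ⊥ K. Since e(k, φ) ⊆ φ(k), L is a function of KU.

Uniqueness is contained in Lemma 2. To realize a given semifield S, take binary coordinates indexed by S × ℕ, and the algebra of events depending on finitely many of them. Use the product measure in which the coordinate (s, n) has the weights s/(1 + s) and 1/(1 + s). An unused coordinate splits any possible event in any ratio. ∎

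**Proof of Theorem 1:** Let a full graphoid with (F) be given. We have just seen that it is ⊥_μ for a divisible measure μ in a semifield S, and 𝒜 is atomless. Lemma 1(b), applied to the first of a sequence of pairs and the sum of the others, now yields:

(8) If a₁, b₁, a₂, b₂, … are mutually disjoint possible events and μ(aₙ) = s μ(bₙ) for all n, then μ(⋃aₙ) = s μ(⋃bₙ).

Write x ≤ y iff x = y or x + z = y for some z ∈ S. This relation is transitive, is preserved by addition and multiplication, and is reversed by inversion. It is also antisymmetric. For if x + z + w = x, then adding xw/z to both sides and multiplying by z/(z + w) gives x + z = x. By (7), x ≤ μ(e) iff e has a possible part of measure x. We do not yet know that the order is total.

*Case 1: 1 + 1 ≠ 1.* First we have:

(9) The measures of infinitely many disjoint possible events have no common lower bound in S.

Otherwise we could shrink a sequence of these events until all have the same measure. Distribute them into three infinite families with unions A, B, and C. By (8), each of A, B, and A ∪ B has the measure of C. So μ(C) + μ(C) = μ(C), contrary to the case assumption.

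Secondly, the order is total.⁶ Given s, choose a pair (a₀, b₀) with ratio s. If aₙ and bₙ have the measures αₙ and βₙ, put

mₙ = αₙβₙ/(αₙ + βₙ) = 1/(1/αₙ + 1/βₙ).

Since αₙ = mₙ + αₙ²/(αₙ + βₙ), we can split aₙ into a part cₙ of measure mₙ and a possible remainder aₙ₊₁. Likewise split bₙ into dₙ of measure mₙ and bₙ₊₁. By (8), c = ⋃cₙ and d = ⋃dₙ have equal measure.

Suppose that a₀ − c and b₀ − d were both possible, with measures α and β. Then α ≤ αₙ and β ≤ βₙ for all n. So 1/(1/α + 1/β) would be a lower bound of all mₙ, contradicting (9). Hence a₀ = c or b₀ = d. The first gives s ≤ 1, the second s ≥ 1.

Thirdly, S embeds into the positive reals. Write n for the sum of n ones. If n + 1 = n, then 1 + 1/n = 1, and using this n times gives 1 + 1 = 1. So 1 < 2 < 3 < …, and S contains the positive rationals in their usual order. Repeated halving produces disjoint events of measures 2⁻ⁿ. By (9) and totality, every x ∈ S therefore lies above some positive rational. So does 1/x, and thus x also lies below one. Hence

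h(x) = sup {q : q is a positive rational and q ≤ x}

is a positive real. Enclosing elements between rationals shows that h preserves sums and products. If x < y, then y = x + z for some z, and so h(x) < h(y). We may thus regard S as an ordered subsemifield of the positive reals, and μ as a strictly positive, finitely additive probability measure P.

Finally, P is σ-additive. Otherwise there are disjoint possible events A₁, A₂, … with union A such that ΣP(Aₙ) < P(A). After dropping one of them we may assume A ≠ Ω. Choose a rational λ with

λ ΣP(Aₙ) < P(~A) < λ P(A).

The first inequality allows us to choose, one after another, disjoint events Bₙ ⊆ ~A with P(Bₙ) = λP(Aₙ). Then (8) gives P(⋃Bₙ) = λP(A) > P(~A), which is absurd. So we are in case (a).

*Case 2: 1 + 1 = 1.* Now x ≤ y iff x + y = y, and x + y is the least upper bound of x and y. If x ≤ μ(e), then by (7) e splits into a part of measure x and a remainder which still has the measure μ(e). Iterating, we get:

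(10) If xₙ ≤ μ(e) for all n, then e contains disjoint events with the measures xₙ.

Next I claim:

(11) For disjoint possible events A₀, A₁, …, the measure μ(⋃Aₙ) is the least upper bound of the μ(Aₙ).

It is an upper bound. Let y be any upper bound, and put λ = μ(A₀)/y. By (10) there are disjoint events Bₙ ⊆ A₀ with μ(Bₙ) = λμ(Aₙ) for n ≥ 1. Writing A = A₁ ∪ A₂ ∪ …, we get from (8) that λμ(A) = μ(⋃Bₙ) ≤ μ(A₀) = λy. So μ(A) ≤ y, and therefore μ(A₀ ∪ A) ≤ y. This proves (11). It extends to arbitrary countable families by making them disjoint.

By (10), (11), and rescaling, every sequence in S which is bounded above has a least upper bound. It follows that:

(12) If x ≥ 1 and the powers of x are bounded above, then x = 1.

Indeed, their least upper bound g satisfies xg = g.

The order is again total. Given s, put x = s/(1 + s) and y = 1/(1 + s), so that x + y = 1. Starting from C₀ = Ω, split each Cₙ into Cₙ₊₁ and Dₙ with the measures xⁿ⁺¹ and xⁿy. If the Dₙ exhaust Ω, then (11) gives y = 1, and so s ≤ 1. Otherwise the complement of their union is possible, and its measure lies below every xⁿ. Then the powers of 1/x are bounded, so x = 1 by (12), and s ≥ 1.

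Thus S is an Archimedean totally ordered group. By Hölder's theorem, that every such group is isomorphic to an ordered subgroup of the additive reals, there is an order-reversing isomorphism h from S onto a subgroup Γ of ℝ. This subgroup is trivial, cyclic, or dense. A non-trivial cyclic one may be scaled to ℤ. A dense one is ℝ, since its bounded sequences have infima within it. In all three cases infima in Γ agree with those in ℝ. So κ = h ∘ μ is a ranking function by (11), and it is divisible over Γ. We are in case (b).

*The converse.* An atomless σ-additive probability measure takes all values between 0 and P(A) on the parts of any event A (Sierpiński's theorem). It is therefore a divisible measure in the positive reals. A ranking function divisible over Γ is a divisible measure in the semifield Γ, with min as sum and + as product. In both cases the averaging principle holds for countable partitions as well. So the verification of (G0–6) and (F) in the proof of Theorem 2 applies unchanged.

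*Uniqueness.* The four semifields are mutually non-isomorphic, so the cases are exclusive by Lemma 2. Moreover, the measure is unique up to an automorphism of the semifield, and automorphisms preserve the order. For the positive reals they also fix the rationals, so only the identity remains. For {0} and ℤ there is only the identity, and for ℝ only multiplication by positive constants.

*Existence.* Lebesgue measure on [0, 1] modulo null sets realizes (a). For (b), let W be a set whose elements carry weights, each γ ≥ 0 in Γ occurring uncountably often and no other weight occurring. Let Ω be the set of finite subsets ω of W. Let 𝒜 consist of those A ⊆ Ω for which membership of ω depends only on ω ∩ W₀, for some countable W₀ ⊆ W. This is a σ-field. Let κ(A) be the infimum of the total weights of the members of A. If t ∉ W₀ has weight γ, then the conditions t ∉ ω and t ∈ ω split a possible A into parts with the ranks κ(A) and κ(A) + γ.

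*The law (B).* In case (a), let X = {A, ~A} and K ⊥ L / X. Then, for k ∈ K and l ∈ L,

P(k ∩ l) − P(k)P(l) = P(A) P(~A) (P(k | A) − P(k | ~A)) (P(l | A) − P(l | ~A)).

If K ⊥ L, the first difference on the right vanishes for all k or the second for all l. Accordingly K ⊥ LX or KX ⊥ L.

In case (b), choose binary variables K and L whose four joint states all have rank 0. Split one of these into two parts of rank 0, call one part A, and let X = {A, ~A}. Then K ⊥ L and K ⊥ L / X. But A is a state of both KX and LX, and it misses one state of L and one of K. By (G0), both conclusions of (B) fail. ∎

The two remaining proofs share two observations.

(13) Every strictly positive probability measure on a finite algebra embeds into a model of type (a), and every NCF on a finite space into a model of type (b) with Γ = ℤ.

To see this, form the product with the corresponding example above, multiplying probabilities or adding ranks.

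(14) Ranks on a finite algebra with values in a totally ordered abelian group can be replaced by integer ranks with the same proportions.

Record how the ranks of the atoms compare with one another and with 0, and how κ(a) + κ(d) compares with κ(b) + κ(c) for all atoms a, b, c, d. This is a finite system of homogeneous linear equations and strict inequalities with integer coefficients. Being solvable in an ordered abelian group, it is solvable in ℚ by Fourier–Motzkin elimination, and hence in ℤ. Since an event has the rank of its lowest atom, all proportions are preserved, and so are their failures.

**Proof of Theorem 3:** The "only if" parts of (a) and (b) follow from (13) and Theorem 1, after discarding null events. For the "if" parts, restrict the P or κ of Theorem 1 to the finite algebra generated by the Xᵢ, and apply (14) to κ. By Lemma 1(a), the proportions determine all independencies. The variables are logically independent just in case every combination of values is an atom of this algebra, and so has positive probability or finite rank.

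For (c), suppose the graphoid is of type (b) with Γ = ℤ or ℝ. By (7), Ω has a partition whose members carry the ranks which the refuting NCF gives to the points of its product space. The coordinates of that space then define logically independent variables which refute the compound. By Theorem 1, only type (a) and Γ = {0} remain. ∎

**Proof of Theorem 4:** The models of Theorem 1 satisfy (E0–3) by Lemma 1. They satisfy (E4) as well. If μ(a)/μ(b) ≥ μ(c)/μ(d), then a has a part of measure μ(b)μ(c)/μ(d); otherwise b has a part of measure μ(a)μ(d)/μ(c). Those of type (a) plainly satisfy (EP), and those of type (b) satisfy (ER). Since quantifier-free formulas pass to substructures, (13) gives soundness.

For completeness, suppose a formula fails for some events in a model of T. Take μ and S from Lemma 2, with the order defined in the proof of Theorem 1; its elementary properties used no countable unions. Any two ratios have apart representatives, so (E4) makes this order total. Let ℱ be the finite algebra generated by the events in question.

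Suppose (EP) holds. Then x + z ≠ x for all x and z. For otherwise take any proportion a : b :: c : d and split a in the ratio x/z. The first part is a proper part of a with the same measure, contrary to (EP). As the order is total, addition is therefore cancellative. The ring of formal differences of S then consists of S, 0, and −S, and is an ordered field.

The measures of the atoms of ℱ solve in this field a finite system of polynomial equations and inequalities over ℤ. The system says that they are positive and sum to 1, and it says which proportions hold in ℱ and which fail. Every ordered field has a real closure, and all real closed fields satisfy the same first-order sentences (Tarski 1951). So the system has a real solution. This is a strictly positive probability measure on ℱ for which the formula fails.

Suppose instead that (ER) holds. By (7) and (E3) we can find disjoint events a and a′ of equal measure which satisfy its premises. Its conclusion gives μ(a) + μ(a) = μ(a), so that 1 + 1 = 1. Then S is a totally ordered abelian group in which sums are maxima. Reversing the order and applying (14) yields an NCF on ℱ for which the formula fails. ∎

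## Notes

¹ They go back to Dawid (1979) and Spohn (1980); the name "graphoid" is due to Pearl and Paz (1985). Stating intersection with a lattice meet follows the strong separoids of Dawid (2001).

² See El Gamal and Kim (2011), Appendix B, and, for the causal reading, Druzdzel and Simon (1993). The construction of U from response functions in the proof of Theorem 2 is the standard one.

³ No zero is included. Fritz (2020), Theorems 4.2 and 4.5, shows that multiplicatively Archimedean totally preordered semifields are real or tropical, and classifies the Dedekind complete ones. The last steps in both cases of the proof of Theorem 1 are of this kind. The main work here is to derive totality and the Archimedean property.

⁴ The polarization rule for comparative probability likewise enlarges the space of events; see the discussion in Ibeling et al. (2023).

⁵ The manipulation of proportions follows Book V of Euclid's *Elements*: (E1) contains alternation, and the first half of (5) is the inference *ex aequali*. Building an arithmetic from configurations follows the pattern of Hilbert's calculus of segments.

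⁶ Comparing two events by removing equal parts until one is exhausted is a familiar device, used for instance by Murray and von Neumann for projections. The particular choice of mₙ makes countably many steps suffice.
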